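# A Short Proof of Preference Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambers, Echenique and Lambert (2018) give two main theorems on the convergence of monotone preferences fitted to a growing set of binary choices, one for weak and one for strong rationalization. This note replaces both proofs with a one-paragraph argument that uses no compactness: the fitted preferences converge to the closure of the observed choices. The theorem on strong rationalization follows in full. The theorem on weak rationalization is false as printed. We prove it under the hypothesis that its original proof uses, and also under a mild condition on the experiments, and we determine exactly when its printed conclusion holds.

## 1. Introduction

An experimenter records a subject's choices from longer and longer lists of pairs of alternatives. After the $k$th list she selects a monotone preference $\succeq_k$ that explains her record. Must $\succeq_k$ approach the preference $\succeq^*$ that guides the subject?

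Chambers, Echenique and Lambert (2018), henceforth CEL, answer this question in their Theorems 9 and 11. Both proofs take a cluster point of $\succeq_k$ in a compact space of relations, and then show that it equals $\succeq^*$.

It is easier to write the limit down. Let $D$ be the set of pairs $(a,b)$ such that $a$ is at some point chosen from $\{a,b\}$. Each pair in $D$ eventually belongs to $\succeq_k$. Conversely, suppose that $x_k\succeq_k y_k$ and $(x_k,y_k)\to(x,y)$. Take tested alternatives $a$ just above $x$ and $b$ just below $y$. For large $k$,
$$a\ \ge\ x_k\ \succeq_k\ y_k\ \ge\ b,$$
so if $\succeq_k$ reproduces the record, then $(a,b)\in D$. Hence $\succeq_k$ converges to the closure $\overline D$. The constant sequence $\succeq^*,\succeq^*,\dots$ explains the same record, so it has the same limit. This is the entire argument, and Theorem 3 makes it precise.

Tested alternatives just above and just below a given point need not exist, even when the tested set is dense. The hypotheses of CEL's Theorem 11 supply them. Those of CEL's Theorem 9 do not, and that theorem, read literally, fails on $\mathbf R^2_+$. We prove the following in its place.

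- It holds when its third hypothesis is read as CEL's proof reads it (Proposition 2).
- It holds with the printed hypotheses whenever such tested alternatives exist, which is automatic on $\mathbf R^n$ and $\mathbf R^n_{++}$ (Theorem 4).
- The cases in which its conclusion holds can be characterized, both on $\mathbf R^n_+$ and in general (Propositions 5 and 7).

Section 2 sets out the model, Section 3 states the results, and Section 4 discusses them. Section 5 gives the general characterization. The convergence proofs are in Appendix A and use no outside result. The other appendices concern the scope of CEL's Theorem 9.

### Literature Review

The model is CEL's, and the question goes back to Mas-Colell (1978), who studies demand data. The topology on preferences is due to Hildenbrand (1970) and Kannai (1970), and local strictness to Border and Segal (1994).

The use of monotonicity to pass between tested and untested pairs is not new. It appears in CEL's Section 4.4 and in their proof of Theorem 11, and the bracketing condition below is distilled from that proof. Kübler, Malhotra and Polemarchakis (2021, Proposition 1) use the same device in a very short proof that a given strict comparison of interior bundles is eventually revealed. They note that their argument does not give identification on the whole space in the limit. The contribution here is to compare each rationalization with $\overline D$, so that a single use of the device gives full convergence under both notions of rationalization.

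The published successor of CEL (Chambers, Echenique and Lambert, 2021, Theorem 1) assumes that the estimates lie in a closed class of locally strict relations. That theorem also covers non-monotone classes, and our counterexample does not affect it. The same paper has a related endpoint example with non-monotone estimates. It also thanks Pathikrit Basu for finding a mistake in an earlier draft. This may be the gap described in Section 3.1, so we claim no priority for noticing it. The result on strong rationalization reappears, for Anscombe–Aumann acts, in Chambers, Echenique and Lambert (2023, Theorem 5).

## 2. Model

### 2.1. Basic definitions and notational conventions

The set of alternatives $X$ is a metric space. CEL take it to be locally compact and Polish, which we assume only where stated. Relations on $X$ are subsets of $X\times X$, and a bar denotes closure.

A *preference* is a complete and transitive relation. A relation $\succeq$, with strict part $\succ$, is

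- *continuous* if it is closed;
- *locally strict* if it is contained in the closure of $\succ$;
- *weakly monotone*, with respect to a given relation $\ge$, if $x\ge y$ implies $x\succeq y$;
- *strictly monotone*, with respect to a given strict partial order $>$, if $x>y$ implies $x\succ y$.

On subsets of $\mathbf R^n$, strict monotonicity refers to $\gg$, strict inequality in every coordinate.

Let $R_k$ be a sequence of relations. A pair belongs to $\operatorname{Li}R_k$ if each of its neighborhoods meets $R_k$ for all large $k$. It belongs to $\operatorname{Ls}R_k$ if each of its neighborhoods meets $R_k$ for infinitely many $k$; equivalently, if it is a limit of pairs $(x_k,y_k)\in R_k$ along a subsequence. Both sets are closed, and $\operatorname{Li}R_k\subseteq\operatorname{Ls}R_k$. *Closed convergence*, written $R_k\to R$, means that both equal $R$. In particular, a constant sequence $R,R,\dots$ converges to $\overline R$.

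### 2.2. The model

Let $B$ be a countable dense subset of $X$. The *experiments* $\Sigma_1\subseteq\Sigma_2\subseteq\cdots$ are finite collections of pairs $\{a,b\}\subseteq B$, and every such pair lies in some $\Sigma_k$. Trivial pairs, with $a=b$, are included. A *choice sequence* $c$ selects a nonempty subset of each pair. Define
$$D=\{(a,b)\in B\times B: a\in c(\{a,b\})\}.$$

A preference $\succeq$ *weakly rationalizes* $(\Sigma_k,c)$ if, whenever $\{a,b\}\in\Sigma_k$, $(a,b)\in D$ implies $a\succeq b$. It *strongly rationalizes* $(\Sigma_k,c)$ if the converse implication holds too. Under weak rationalization,
$$\{a,b\}\in\Sigma_k\ \text{ and }\ a\succ b\quad\Longrightarrow\quad(a,b)\in D,\tag{1}$$
because something is chosen from $\{a,b\}$ and it cannot be $b$.

We say that $c$ is *consistent with* $\succeq^*$ if $\succeq^*$ weakly rationalizes every $(\Sigma_k,c)$. It is *generated by* $\succeq^*$ if $\succeq^*$ strongly rationalizes every $(\Sigma_k,c)$.

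## 3. Results

### 3.1. Motivation

CEL's Theorem 9 has three hypotheses:

- **(H1)** $\succeq^*$ is a continuous, strictly monotone preference.
- **(H2)** The order $>$ is open in $X\times X$.
- **(H3)** All continuous, strictly monotone preferences are locally strict.

For $c$ consistent with $\succeq^*$, its conclusion is:

- **(C)** If each $\succeq_k$ is a continuous, strictly monotone preference that weakly rationalizes $(\Sigma_k,c)$, then $\succeq_k\to\succeq^*$.

**Proposition 1.** *Let $X=\mathbf R^2_+$ and $B=\mathbf Q^2_{++}$. Let $\succeq^*$ be represented by $z_1+z_2$, and let it generate $c$. Then (H1)–(H3) hold and (C) fails.*

The gap in CEL's proof is that (H3) is applied to limits of preferences, which need not be transitive. The proof really uses:

- **(H3′)** All complete, continuous, strictly monotone *relations* are locally strict.

On this reading the theorem is true, and so is the extension to intransitive relations that CEL announce. The reason has nothing to do with the data.

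**Proposition 2.** *Under (H2) and (H3′), there is exactly one complete, continuous, strictly monotone relation on $X$. In particular, (H1), (H2) and (H3′) imply (C), with $\succeq_k$ equal to $\succeq^*$ for every $k$.*

For a substantive theorem, we keep (H3) and ask a little more of $B$.

### 3.2. The limit of rationalizations

Say that $B$ *brackets* $X$ if, whenever $x_k\to x$ and $V$ is a neighborhood of $x$, there are $a,b\in B\cap V$ with $a\ge x_k\ge b$ for all large $k$.

**Theorem 3.** *Suppose that $B$ brackets $X$, and let $c$ be any choice sequence. Let $\succeq_k$ be weakly monotone preferences such that either*

*(i) each $\succeq_k$ strongly rationalizes $(\Sigma_k,c)$, or*

*(ii) each $\succeq_k$ is locally strict and weakly rationalizes $(\Sigma_k,c)$.*

*Then $\succeq_k\to\overline D$.*

The theorem assumes neither continuity of the estimates nor the existence of $\succeq^*$.

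### 3.3. Weak rationalizations

In this subsection $\ge$ is the closure of $>$. On $\mathbf R^n_+$ this is the usual vector order.

**Theorem 4.** *Suppose that (H1) and (H3) hold and that $B$ brackets $X$. Then (C) holds for every $c$ consistent with $\succeq^*$.*

Bracketing is often no additional assumption. Suppose that (H2) holds and that each open neighborhood $V$ of each $x$ contains a point strictly above $x$ and a point strictly below it. The open sets $\{a\in V:a>x\}$ and $\{b\in V:x>b\}$ then meet $B$, and $a>x>b$ implies $a>x_k>b$ for large $k$. So on such spaces, which include all open subsets of $\mathbf R^n$, Theorem 4 gives CEL's Theorem 9 exactly as printed.

On $\mathbf R^n_+$, the setting of CEL's Theorem 2, the argument reaches every experimental design for which the claim is true. For $S\subseteq\{1,\dots,n\}$, let $F_S=\{z\in\mathbf R^n_+:z_i=0\text{ for all }i\notin S\}$.

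**Proposition 5.** *Let $X=\mathbf R^n_+$. Then (C) holds for every $\succeq^*$ satisfying (H1) and every $c$ consistent with it if and only if $B\cap F_S$ is dense in $F_S$ for each nonempty $S$.*

Thus $B=\mathbf Q^n_+$ works, while $B=\mathbf Q^n_{++}$ fails for $n\ge2$.

### 3.4. Strong rationalizations

Now let $\ge$ be any partial order. CEL's Theorem 11 assumes two properties.

- *Countable order property:* each neighborhood of each $x$ contains $a,b\in B$ with $a\ge x\ge b$.
- *Squeezing property:* if $x_k\to x$, there are an increasing sequence $x_k'\to x$ and a decreasing sequence $x_k''\to x$ with $x_k''\ge x_k\ge x_k'$.

**Theorem 6.** *Assume both properties, and let $c$ be generated by a weakly monotone preference $\succeq^*$. If each $\succeq_k$ is a weakly monotone preference that strongly rationalizes $(\Sigma_k,c)$, then $\succeq_k$ converges to the closure of $\succeq^*$. In particular, $\succeq_k\to\succeq^*$ when $\succeq^*$ is continuous.*

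The last sentence gives CEL's Theorem 11. Their statement leaves the continuity of $\succeq^*$ implicit. Their proof invokes it, and it is necessary because limits are closed.

## 4. Discussion

### 4.1. Comparison of the proofs

CEL's argument for Theorem 9 uses the compactness and metrizability of the space of closed relations, two closedness lemmas, a uniqueness lemma, and a nested intersection of compact sets. Their argument for Theorem 11 is separate. It extracts a convergent subsequence, uses the completeness of its limit, and compares that limit with $\succeq^*$ through two different order arguments. To apply the 2021 theorem instead, one must first place the estimates in a class of locally strict relations and prove that the class is closed.

Theorem 3 needs one order argument and none of the other steps. One inclusion is immediate because the candidate limit is built from the data. Identification needs no separate proof, because $\succeq^*$ is itself a rationalization.

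### 4.2. The size of the set of rationalizations

Let $X$ be locally compact and Polish, and fix a metric for closed convergence. Assume (H3) and bracketing, and suppose that each $(\Sigma_k,c)$ has a continuous, strictly monotone weak rationalization. Every sequence of such rationalizations converges to $\overline D$, so the diameter of the set of them tends to zero. This is the conclusion of CEL's Theorem 10. Without bracketing, the example of Proposition 1 contradicts it.

## 5. General Results

Bracketing is easy to check because it does not involve the subject's preference. A condition that does involve it separates all the true instances of CEL's Theorem 9 from the false ones.

Let $T_k$ be the smallest closed, reflexive and transitive relation that contains $>$ and every $(a,b)\in D$ with $\{a,b\}\in\Sigma_k$. This is a topological form of the revealed preference relation in Varian (1982). Nishimura, Ok and Quah (2017) likewise combine data with an exogenous order to build continuous rationalizations.

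**Proposition 7.** *Let $X$ be locally compact and Polish, assume (H1) and (H3), and let $c$ be consistent with $\succeq^*$. Then (C) holds if and only if each pair $(x,y)$ with $x\succ^*y$ is interior to some $T_k$.*

## Appendix A. Proof of Theorems 3, 4 and 6

*Proof of Theorem 3.* Each pair in $D$ belongs to $\succeq_k$ for all large $k$, so $\overline D\subseteq\operatorname{Li}(\succeq_k)$. Now let $(x,y)\in\operatorname{Ls}(\succeq_k)$. Along a subsequence there are $(x_k,y_k)\to(x,y)$ with $x_k\succeq_k y_k$. In case (ii), move the $k$th pair by less than $1/k$ so that $x_k\succ_k y_k$. Given neighborhoods $U$ of $x$ and $V$ of $y$, bracketing provides $a\in B\cap U$ and $b\in B\cap V$ with
$$a\ge x_k\quad\text{and}\quad y_k\ge b$$
for all large $k$ in the subsequence. Fix one such $k$ with $\{a,b\}\in\Sigma_k$. By monotonicity and transitivity, $a\succeq_k b$ in case (i) and $a\succ_k b$ in case (ii). Hence $(a,b)\in D$, by strong rationalization or by (1). So $U\times V$ meets $D$, and $\operatorname{Ls}(\succeq_k)\subseteq\overline D$. ∎

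*Proof of Theorem 4.* A continuous, strictly monotone preference contains $>$, and hence its closure $\ge$. It is locally strict by (H3). So Theorem 3(ii) applies both to $\succeq_k$ and to the constant sequence $\succeq^*$, and the two have the same limit. ∎

*Proof of Theorem 6.* Let $x_k\to x$, and let $V$ be an open neighborhood of $x$. Take $x_k''$ from the squeezing property, and $N$ with $x_N''\in V$. The countable order property gives $a\in B\cap V$ with $a\ge x_N''$. Then $a\ge x_N''\ge x_k''\ge x_k$ for $k\ge N$. The lower bound is symmetric, so $B$ brackets $X$. Theorem 3(i) now applies both to $\succeq_k$ and to the constant sequence $\succeq^*$, and the two have the same limit. ∎

## Appendix B. Proof of Propositions 1 and 2

*Proof of Proposition 1.* (H1) and (H2) are clear. (H3) holds on every $\mathbf R^n_+$, since $x\succeq y$ implies $x+(\varepsilon,\dots,\varepsilon)\succ y$ for all $\varepsilon>0$. Let $\succeq_k$ be represented by
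$$u_k(z)=\min\{z_1+z_2,\ z_1/3+M_kz_2\},\qquad M_k\ge1.$$
This function is continuous and strictly increasing in each coordinate. The finitely many alternatives used in $\Sigma_k$ have $z_2>0$, so for $M_k$ large we have $u_k(z)=z_1+z_2$ at all of them. Then $\succeq_k$ rationalizes $(\Sigma_k,c)$, even strongly. But $u_k(0,\tfrac12)=\tfrac12>\tfrac13=u_k(1,0)$. So the pair $\big((0,\tfrac12),(1,0)\big)$ belongs to every $\succeq_k$ and not to $\succeq^*$. ∎

*Proof of Proposition 2.* Let $R=\{(x,y):\text{not }y>x\}$. It is closed by (H2). Since $>$ is asymmetric, $R$ is complete and its strict part is $>$. By (H3′), $R$ is therefore the closure of $>$. Any continuous, strictly monotone relation contains this closure. It is also contained in $R$, because $y>x$ implies $y\succ x$. So it equals $R$. ∎

## Appendix C. Proof of Proposition 5

*Sufficiency.* We may assume that $0\in B$. Otherwise adjoin it, add to $\Sigma_k$ the pairs $\{0,a\}$ with $a=0$ or $a$ used in $\Sigma_k$, and set $c(\{0,a\})=\{a\}$. Every continuous, strictly monotone preference weakly rationalizes these added choices.

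Let $x_k\to x$, let $V$ be a neighborhood of $x$, and let $S$ be the set of coordinates in which $x$ is positive. Density gives $a\in B\cap V$ with $a\gg x$. It also gives $b\in B\cap V\cap F_S$ that is strictly below $x$ in each coordinate of $S$ (take $b=0$ if $S$ is empty). Then $a\ge x_k\ge b$ for large $k$, so $B$ brackets $X$. Since (H3) was checked in Appendix B, Theorem 4 applies.

*Necessity.* Suppose that $B\cap F_S$ is not dense in $F_S$, with $S$ nonempty. Since $B$ is dense in $X$, there is $j\notin S$. Some nonempty, relatively open subset of $F_S$ misses $B$. So there are $x\in F_S$, with $x_i>0$ for $i\in S$, and $\theta\in(0,1)$ such that no $b\in B$ satisfies $x\ge b\ge\theta x$. For $M_k\ge1$, define
$$u^*(z)=\min_{i\in S}\frac{z_i}{x_i},\qquad h(z)=\sum_{i=1}^n\max\{z_i-x_i,0\},\qquad u_k=\min\Big\{u^*,\ \frac{\theta+u^*}{2}+M_kh\Big\}.$$
The functions $u^*$ and $u_k$ represent continuous, strictly monotone preferences $\succeq^*$ and $\succeq_k$. Let $\succeq^*$ generate $c$.

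Take $b\in B$. If $h(b)=0$, then $x\ge b$, so $u^*(b)<\theta$ and $u_k(b)=u^*(b)$. If $h(b)>0$, the same equality holds once $M_k$ is large. We can thus choose $M_k$ so that $\succeq_k$ rationalizes $(\Sigma_k,c)$.

Let $\tau=(1+\theta)/2$ and $y=\tau x+e_j$, where $e_j$ is the $j$th unit vector. Then $u_k(y)=\tau=u_k(x)$, while $u^*(y)=\tau<1=u^*(x)$. So $(y,x)$ belongs to every $\succeq_k$ and not to $\succeq^*$. ∎

## Appendix D. Proof of Proposition 7

*Sufficiency.* Let $\succeq_k$ be as in (C). The set $\succ^*$ is open, and by (1) its intersection with $B\times B$ lies in $D$. Density of $B$ and local strictness give $\succeq^*\ \subseteq\overline D\subseteq\operatorname{Li}(\succeq_k)$.

Now let $x\succ^*y$. Some open rectangle $U\times V$ around $(x,y)$ lies in some $T_N$, and hence in $\succeq_k$ for all $k\ge N$. For these $k$ the open set $V\times U$ misses $\succ_k$, so by (H3) it misses $\succeq_k$. Thus $(y,x)\notin\operatorname{Ls}(\succeq_k)$. As $\succeq^*$ is complete, $\operatorname{Ls}(\succeq_k)\subseteq\ \succeq^*$.

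*Necessity.* We use two classical results.

- A continuous preference on a second countable space has a continuous utility representation (Debreu, 1964).
- Let $T$ be a closed, reflexive and transitive relation on a locally compact Polish space, and let $(x,y)\notin T$. Then there is a continuous real function $v$ with $v(x)<v(y)$ and with $v(p)\ge v(q)$ for all $(p,q)\in T$ (Levin, 1983; Evren and Ok, 2011).

Let $u^*$ be a continuous utility for $\succeq^*$. Suppose that $x\succ^*y$ and that $(x,y)$ is interior to no $T_k$. Choose $(x_k,y_k)\notin T_k$ converging to $(x,y)$, and let $v_k$ be given by the second result for $T_k$ and $(x_k,y_k)$. For every $\varepsilon_k>0$, the function $v_k+\varepsilon_ku^*$ represents a continuous, strictly monotone preference $\succeq_k$ that weakly rationalizes $(\Sigma_k,c)$. For $\varepsilon_k$ small, $y_k\succ_kx_k$. Then $(y,x)$ belongs to $\operatorname{Ls}(\succeq_k)$ and not to $\succeq^*$, so (C) fails. ∎
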